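\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{standing}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\vol}{\operatorname{vol}}

\title{Sharp a-priori feasibility guarantees for solution sets\\ to uncertain variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many scenarios are needed to certify the solution set of a pseudomonotone variational inequality with arbitrary uncertain convex constraints. Existing certificates for such sets are a-posteriori and can be vacuous at every sample size. We prove that $K$ scenarios certify all solutions at once: with confidence $1-\beta$, each solution $x\in\R^n$ has violation probability $O\big((n+\ln\frac1{D(x)}+\ln\frac1\beta)/K\big)$, where $D(x)$ is an affine-invariant depth of $x$ within the solution set. Neither uniqueness nor non-degeneracy is required, and the solution set may move and change dimension with the data. For the solutions at relative distance at least $\eta$ from the relative boundary of this set, the sample size that makes each of them $\varepsilon$-feasible has order $(n\ln\frac1\eta+\ln\frac1\beta)/\varepsilon$, and we find its exact leading constant as $\eta\to0$. The sample size that makes them jointly $\varepsilon$-feasible has order $((\Theta(1)/\eta)^{(n-1)/2}+\ln\frac1\beta)/\varepsilon$. The proofs replace support subsamples by a volume computation in the polar of the difference body of the solution set. We apply the results to robust games.
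\end{abstract}

\section{Introduction}

Equilibria of games, traffic networks and markets are commonly described by variational inequalities (VIs) \cite{FP}. Given $\X\subseteq\R^n$ and $F:\X\to\R^n$, the problem VI$(\X,F)$ asks for a point $x^\star\in\X$ with
\[
(y-x^\star)^\top F(x^\star)\ge0\quad\text{for all }y\in\X .
\]
When the constraints depend on a parameter with unknown distribution, the scenario approach enforces them for $K$ observed values. One then bounds the probability that a new value makes the solution infeasible.

For a convex program with a unique solution, or with a tie-break rule fixed in advance, the answer is classical. A sample size of order $(n+\ln\frac1\beta)/\varepsilon$ gives violation probability at most $\varepsilon$ with confidence $1-\beta$, whatever the constraints and the distribution \cite{CG08}. In an equilibrium problem, however, there may be many solutions and nobody to enforce a tie-break rule. The outcome is chosen by the agents or by an algorithm, and the choice can depend on all the data. Fabiani, Margellos and Goulart \cite{FMG} therefore proposed to certify the entire solution set. Here we develop the a-priori theory for their problem.

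\subsection{Literature review and main contributions}

Scenario guarantees for VIs were introduced in \cite{PC}, for unique and non-degenerate solutions. The certificates for solution sets in \cite{FMG,FMG2}, and for feasible sets in \cite{PFM1}, depend on the size of a support subsample, that is, of a subsample that reproduces the set. Sharp a-posteriori bounds in terms of such sizes are now available \cite{CG23,Cal}, but the size can equal $K$. This happens already for $F=0$ and random halfplanes tangent to a circle. Moreover, \cite{FMG} assumes that the scenarios never change the affine hull of the solution set. This excludes the minimization of $x_1$ over the unit square subject to $x_1\ge\delta$, with $\delta$ uniform on $[0,1]$.

A-priori guarantees are known for specially constructed sets: convex hulls of finitely many scenario optimizers \cite{Gra}, scaled copies of a shape fixed beforehand \cite{Mam}, and neighbourhoods of an equilibrium of a strongly monotone game with tightened affine constraints \cite{PFM2}. Bounds for all feasible points hold under finite Vapnik--Chervonenkis dimension \cite{dFVR,ATC}, but for convex constraints this dimension can be infinite in the plane \cite{BJ}. The margin bounds of \cite{LA,Lau} need Lipschitz or structured constraint functions. They also need slack in the sampled constraints, which solutions to a VI typically lack.

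We work in the setting of \cite{FMG}, without the assumption on the affine hull. Our contributions are the following.
\begin{itemize}
\item We give an explicit certificate that holds for all solutions simultaneously. It has the classical order $n/K$, plus a term logarithmic in the depth of the solution within the solution set (Theorem~\ref{th:point}).
\item For the joint violation probability studied in \cite{FMG}, we give an a-priori bound after removal of a thin layer along the relative boundary. Nothing needs to be removed in dimension at most one (Theorem~\ref{th:set}).
\item We prove matching lower bounds for both notions, and obtain the exact leading constant for the first (Theorem~\ref{th:sharp}). In particular, from dimension two onwards the layer cannot be dispensed with.
\end{itemize}
To our knowledge, these are the first a-priori bounds for solution sets of VIs under general convex constraints.

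Several ingredients have antecedents. Lemma~\ref{lem:probe} extends the subsampling argument for stable compression \cite{BHMZ} to measures, in the spirit of PAC-Bayesian bounds \cite{McA}. Our depth is the relative volume of a Macbeath region \cite{Mac}, and Lemma~\ref{lem:helly}(i) is a Helly-type statement in the style of \cite{DS}. The exponent $(n-1)/2$ is familiar from polytope approximation \cite{BI}. From that subject, \S\ref{sec:caps} borrows the use of Milman's position together with the sum of a point and a normal vector \cite{NNR}, and the use of volume products of caps \cite{AFM}.

\subsection{Paper organization}

The problem and the three theorems are stated in \S2. Theorem~\ref{th:point} is proved in \S3, and Theorems~\ref{th:set} and~\ref{th:sharp} in \S4. Games are treated in \S5.

\subsection{Notation}

Let $Z$ be a nonempty compact convex set of dimension $d$, and let $E$ be the linear space parallel to its affine hull $\aff(Z)$. Volumes are $d$-dimensional, a point has zero-dimensional volume one, and $\kappa_d$ is the volume of the unit ball. For $\theta\in E$ and $z\in Z$ we put
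\[
g_Z(z,\theta):=\max_{y\in Z}\theta^\top(y-z),\qquad
w_Z(\theta):=\max_{z\in Z}g_Z(z,\theta),\qquad
Z^*:=\{\theta\in E\mid w_Z(\theta)\le1\}.
\]
Thus $w_Z$ is the width, and $Z^*$ is the polar $(Z-Z)^\circ$ in $E$. The letters $C,C_0,C_1,C_2\ge1$ denote universal constants. As in \cite{FMG}, all quantities that depend on the scenarios are assumed measurable.

\section{Problem statement and main results}

\subsection{Background on VIs}

A mapping $F$ is pseudomonotone if $(y-x)^\top F(x)\ge0$ implies $(y-x)^\top F(y)\ge0$. We use the standard existence theorem and Minty's description of the solutions \cite[Cor.~2.2.5, Th.~2.3.5 and its proof]{FP}.

\begin{lemma}\label{lem:minty}
If $\X$ is nonempty, compact and convex, and $F$ is continuous and pseudomonotone, then the solution set of $\mathrm{VI}(\X,F)$ is nonempty, compact and convex. It equals
\[
\{x\in\X\mid (y-x)^\top F(y)\ge0\text{ for all }y\in\X\}.
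\]
\end{lemma}

\subsection{Uncertain VIs and scenario-based formulation}

Each $\delta$ in a probability space $(\Delta,\mathcal D,\PP)$ defines a constraint set
\[
\X_\delta=\{x\in\R^n\mid Lx\in\Y_\delta\},\qquad \Y_\delta\subseteq\R^r ,
\]
where $L\in\R^{r\times n}$ is fixed. One may always take $L$ to be the identity, with $r=n$. A smaller $r$ improves the bounds when the uncertainty acts only on an aggregate of the variables.

Let $\delta^{(1)},\dots,\delta^{(K)}$ be independent with law $\PP$, and let $\K:=\{1,\dots,K\}$. For $I\subseteq\K$ put
\[
\Y_I:=\bigcap_{i\in I}\Y_{\delta^{(i)}},\qquad \X_I:=\{x\in\X\mid Lx\in\Y_I\}.
\]
Let $\Omega_I$ be the solution set of VI$(\X_I,F)$, and let $Z_I:=L\Omega_I$. For the full sample we write
\[
\Omega:=\Omega_\K,\qquad Z:=Z_\K,\qquad d:=\dim Z\le r .
\]
All three are random.

\begin{standing}
The set $\X$ is compact and convex, each $\Y_\delta$ is closed and convex, and $\X_\K\neq\emptyset$ for every finite list of scenarios.
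\end{standing}

\begin{standing}
The mapping $F:\X\to\R^n$ is continuous and pseudomonotone.
\end{standing}

\subsection{A-priori robustness certificates}

\begin{definition}[Violation probability]
For $S\subseteq\R^n$ let $V(S):=\PP\{\delta\mid S\not\subseteq\X_\delta\}$. For $S\subseteq\R^r$ let $v(S):=\PP\{\delta\mid S\not\subseteq\Y_\delta\}$. We omit the braces for singletons.
\end{definition}

Thus $V(S)=v(LS)$. A solution remains a solution after a new scenario is added exactly when it satisfies the new constraint. For $S\subseteq\Omega$, therefore, $V(S)$ is the probability that some point of $S$ ceases to be a solution.

\begin{definition}[Depth and core]
Let $\mu$ be the uniform probability measure on $Z$. The \emph{depth} of $x\in\Omega$ is
\[
D(x):=\mu\big(Z\cap(2Lx-Z)\big).
\]
For $\eta\in(0,\frac12]$, the \emph{$\eta$-core} is $\Omega^\eta:=\{x\in\Omega\mid Lx\in Z^\eta\}$, where
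\[
Z^\eta:=\{z\mid z+\eta(Z-Z)\subseteq Z\}.
\]
\end{definition}

In words, $D(x)$ is the fraction of $Z$ that stays in $Z$ after reflection through $Lx$. A point lies in $Z^\eta$ if every linear function takes there a value at least a fraction $\eta$ of its range on $Z$ away from both extremes. The sets $Z^\eta$ exhaust the relative interior of $Z$ as $\eta\to0$. Both notions are intrinsic to the solution set, so sampled constraints may be active at a deep solution. For instance, a unique solution has depth one.

\begin{theorem}\label{th:point}
Let $K>2r$ and $\beta\in(0,1)$. For every distribution $\PP$,
\begin{equation}\label{eq:moment}
\E\Big[4^{-d}\int_Z e^{(K-2r)v(z)/2}\,\mu(\mathrm dz)\Big]\le4^r .
\end{equation}
Moreover, with probability at least $1-\beta$,
\begin{equation}\label{eq:point}
V(x)\le\frac{4}{K-2r}\Big((r+d)\ln4+\ln\frac1{D(x)}+\ln\frac1\beta\Big)\qquad\text{for all }x\in\Omega,
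\end{equation}
where the bound is $+\infty$ if $D(x)=0$.
\end{theorem}

By \eqref{eq:moment}, the expected fraction of $Z$ with violation probability above $\varepsilon$ is at most $16^re^{-(K-2r)\varepsilon/2}$. The next statement requires no evaluation of depths.

\begin{corollary}\label{cor}
Let $c\in\Omega$ be such that $Lc$ is the centroid of $Z$. On the event \eqref{eq:point}, for all $\eta\in(0,\frac12]$ and $\tau\in(0,1]$,
\[
\sup_{x\in\Omega^\eta}V(x)\le\frac{4\big(r\ln\frac8\eta+\ln\frac1\beta\big)}{K-2r},\qquad
\sup_{x\in\Omega}V\big((1-\tau)x+\tau c\big)\le\frac{4\big(r\ln\frac{32}\tau+\ln\frac1\beta\big)}{K-2r}.
\]
\end{corollary}

Hence any solution, however selected, can be turned into a solution with violation probability at most $\varepsilon$ by a step towards $c$ whose relative length is exponentially small in $\varepsilon K/r$. We next bound the probability that a new scenario removes any point of the core.

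\begin{theorem}\label{th:set}
Fix $K\ge1$, $\beta\in(0,1)$ and $\eta\in(0,\frac12]$. For every $\PP$, with probability at least $1-\beta$,
\[
V(\Omega^\eta)\le\frac CK\Big(r\Big(\frac C\eta\Big)^{\frac{d-1}2}+\ln\frac1\beta\Big)\ \text{ if }d\ge2,
\qquad
V(\Omega)\le\frac CK\Big(r+\ln\frac1\beta\Big)\ \text{ if }d\le1 .
\]
\end{theorem}

To state optimality, let $L$ be the identity. Let $K_{\rm pt}$ be the least integer such that, for all $K\ge K_{\rm pt}$, all problems in $\R^n$ satisfying the standing assumptions and all $\PP$,
\[
\PP^K\{V(x)>\varepsilon\text{ for some }x\in\Omega^\eta\}\le\beta .
\]
Define $K_{\rm set}$ in the same way, using the event $\{V(\Omega^\eta)>\varepsilon\}$.

\begin{theorem}\label{th:sharp}
Let $n\ge2$, $\eta\in(0,\frac1{36}]$, $\varepsilon\in(0,\frac12)$ and $\beta\in(0,\frac12]$. Then
\begin{gather}
\frac{\frac{n-1}2\ln\frac1{36\eta}+\ln\frac1\beta}{\ln\frac1{1-\varepsilon}}\le K_{\rm pt}\le2n+1+\frac4\varepsilon\Big(n\ln\frac8\eta+\ln\frac1\beta\Big),\label{eq:Kpt}\\
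\max\Big\{K_{\rm pt},\ \frac1{8\varepsilon}\Big(\frac1{36\eta}\Big)^{\frac{n-1}2}\Big\}\le K_{\rm set}\le\frac C\varepsilon\Big(\Big(\frac C\eta\Big)^{\frac{n-1}2}+\ln\frac1\beta\Big).\label{eq:Kset}
\end{gather}
Furthermore, for fixed $n$, $\varepsilon$ and $\beta$,
\begin{equation}\label{eq:limit}
\lim_{\eta\to0}\frac{K_{\rm pt}}{\ln(1/\eta)}=\frac{n-1}{2\ln\frac1{1-\varepsilon}} .
\end{equation}
\end{theorem}

The lower bounds diverge as $\eta\to0$. For $n\ge2$, no finite sample size therefore certifies all of $\Omega$ a priori, in either sense.

\section{The scenario approach without support subsamples}

Reproducing $Z$ may take all $K$ scenarios. We show that $2r$ scenarios nevertheless certify one generic point of $Z$ together with the width of $Z$ in one direction. We then integrate over points and directions.

\subsection{Anchored probes}

A \emph{probing scheme} has two parts. The first is a measurable space of probes $\omega$, each carrying a set $S(\omega)\subseteq\R^r$ that does not depend on the data. The second is a rule that assigns to every finite list of scenarios a measure on the probes, of total mass at most one. We write $\rho_I$ for the measure assigned to $(\delta^{(i)})_{i\in I}$.

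\begin{definition}[Anchors]
A scheme is \emph{$h$-anchored} if the following holds for every sample. For $\rho_\K$-almost every $\omega$ we have $S(\omega)\subseteq\Y_\K$, and one can measurably choose an \emph{anchor} $J(\omega)\subseteq\K$, with $|J(\omega)|\le h$, so that
\begin{equation}\label{eq:dom}
\mathbf 1\{J(\omega)\subseteq I\}\,\rho_\K(\mathrm d\omega)\le\rho_I(\mathrm d\omega)\qquad\text{for every }I\subseteq\K .
\end{equation}
\end{definition}

Whenever several anchors are available below, we take the first in a fixed ordering of the subsets of $\K$.

\begin{lemma}\label{lem:probe}
For an $h$-anchored scheme, $K>h$ and $p\in(0,1)$,
\begin{equation}\label{eq:probe}
\E\int\big(1-v(S(\omega))\big)^{-(1-p)(K-h)}\rho_\K(\mathrm d\omega)\le p^{-h}.
\end{equation}
Consequently, for every $K\ge1$,
\begin{equation}\label{eq:probe2}
\E\int e^{Kv(S(\omega))/4}\rho_\K(\mathrm d\omega)\le2^h .
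\end{equation}
\end{lemma}

\begin{proof}
Fix $b>0$ and let $\ell(\omega):=\min\{b,-\ln(1-v(S(\omega)))\}$. For a fixed $I$, the scenarios outside $I$ are independent of $\rho_I$. By \eqref{eq:dom},
\[
\E\int\mathbf 1\{J\subseteq I\}e^{(K-|I|)\ell}\,\mathrm d\rho_\K
\le\E\int\mathbf 1\{S\subseteq\Y_{\K\setminus I}\}e^{(K-|I|)\ell}\,\mathrm d\rho_I
=\E\int\big((1-v(S))e^\ell\big)^{K-|I|}\mathrm d\rho_I\le1 .
\]
Average over $I$ with weights $p^{|I|}(1-p)^{K-|I|}$. The integrand on the left becomes
\[
p^{|J|}\big(p+(1-p)e^\ell\big)^{K-|J|}\ge p^he^{(1-p)(K-h)\ell},
\]
by convexity of the exponential. Letting $b\to\infty$ gives \eqref{eq:probe}.

If $K\ge2h$, then \eqref{eq:probe2} follows with $p=\frac12$, since $(1-v)^{-1}\ge e^v$. If $K<2h$, its integrand is at most $e^{h/2}\le2^h$.
\end{proof}

\subsection{Anchors for scenario-based VIs}

\begin{lemma}\label{lem:helly}
Let $N\subseteq\R^r$ be convex, not necessarily closed, with $N\cap\Y_\K\ne\emptyset$. Let $A$ be an affine subspace of dimension $d$.
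\begin{itemize}
\item[(i)] If $\aff(N\cap\Y_\K)=A$, then $N\cap\Y_J\subseteq A$ for some $J$ with $|J|\le2(r-d)$.
\item[(ii)] If $N\subseteq A$ and $N\cap\Y_\K$ lies in a closed halfspace $H$, then $N\cap\Y_J\subseteq H$ for some $J$ with $|J|\le d$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Translate so that $0$ lies in the relative interior of $N\cap\Y_\K$. Let $J$ be inclusion-minimal with $N\cap\Y_J\subseteq A$. For each $i\in J$ choose $y_i\in(N\cap\Y_{J\setminus\{i\}})\setminus A$, and let $e_i\ne0$ be its projection on $A^\perp$. Suppose that $|J|>2(r-d)$.

We first find a linear relation $\sum_ic_ie_i=0$ with $\sum_{c_i>0}c_ie_i\neq0$. Let $B\subseteq J$ index a maximal independent subfamily, so that $|B|\le r-d<|J\setminus B|$. For each $j\in J\setminus B$ there is a unique relation $c^j$ supported in $B\cup\{j\}$ with $c^j_j=1$. Its support meets $B$, and every proper subset of its support indexes independent vectors. It thus suffices to find a relation whose positive entries occupy a nonempty proper subset of the support of some $c^j$.

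If some $c^j$ has a negative entry, take $c=c^j$. Otherwise, by counting, the supports of two relations $c^j$ and $c^k$ share an index $b\in B$. Then $c=c^j-(c^j_b/c^k_b)c^k$ has the required property.

Now put $y^+:=\sum_{c_i>0}c_iy_i$ and $y^-:=\sum_{c_i<0}|c_i|y_i$. Then $y^+\notin A$ and $a:=y^+-y^-\in A$. Scale $c$ down until $\sum_i|c_i|\le\frac12$ and $2a\in N\cap\Y_\K$. The point $y^+$ is a convex combination of $0$ and the $y_i$ with $c_i>0$. So it lies in $N$, and in $\Y_{\{j\}}$ for every $j\in J$ with $c_j\le0$. Since $y^+=y^-+\frac12(2a)$, it is also a convex combination of $0$, $2a$ and the $y_i$ with $c_i<0$. So it lies in $\Y_{\{j\}}$ whenever $c_j\ge0$. Hence $y^+\in N\cap\Y_J\subseteq A$, a contradiction.

(ii) The convex subsets $N\setminus H$ and $A\cap\Y_{\{i\}}$, $i\in\K$, of $A$ have no common point. By Helly's theorem, at most $d+1$ of them have no common point. One of these is $N\setminus H$, because $A\cap\Y_\K\ne\emptyset$.
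\end{proof}

The sets $Z_I$ need not be nested. The next lemma replaces the assumption on the affine hull made in \cite{FMG}.

\begin{lemma}\label{lem:anchor}
Fix a sample. For $\mu$-almost every $z\in Z$ the following holds. Given $\theta\in\R^r$ and a closed convex set $H$ that meets $Z$, there is $J\subseteq\K$ with $|J|\le2r$ such that, whenever $J\subseteq I\subseteq\K$,
\begin{equation}\label{eq:anchor}
\aff(Z_I)=\aff(Z),\qquad z\in Z_I,\qquad\theta^\top(Z_I\cap H)\subseteq\theta^\top(Z\cap H).
\end{equation}
\end{lemma}

\begin{proof}
Let $A:=\aff(Z)$. Discard the relative boundary of $Z$ and those of the finitely many sets $Z_I\cap A$ that have dimension below $d$. This removes a $\mu$-null set. Write a remaining point as $z=Lx$ with $x\in\Omega$, and define
\[
M:=\{u\in\X\mid(y-u)^\top F(y)\ge0\ \ \forall y\in\X_\K\},\qquad
G_x:=\{u\in\X\mid(u-x)^\top F(x)<0\}.
\]
Both sets are convex. Taking $y=x$ shows that $(u-x)^\top F(x)\le0$ on $M$. An open segment between a point of $M$ and a point of $G_x$ therefore lies in $G_x$, so $N:=L(M\cup G_x)$ is convex.

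We have $M\cap\X_\K=\Omega$ by Lemma~\ref{lem:minty}, and $G_x\cap\X_\K=\emptyset$ because $x\in\Omega$. Since $\X_\K\subseteq\X_I$, Lemma~\ref{lem:minty} also gives $\Omega_I\subseteq M$. Thus
\[
N\cap\Y_\K=Z,\qquad Z_I\subseteq N\cap\Y_I\quad\text{for all }I\subseteq\K .
\]

Lemma~\ref{lem:helly}(i) provides $J_0$ with $|J_0|\le2(r-d)$ and $N\cap\Y_{J_0}\subseteq A$. Let $I\supseteq J_0$, so that $Z_I\subseteq A$. If $x\notin\Omega_I$, there is $u\in G_x\cap\X_I$, and $Lu\in N\cap\Y_I\subseteq A$. Since $z$ is relatively interior to $Z$, we get $L(x+s(u-x))\in Z$ for small $s>0$. Then $x+s(u-x)\in G_x\cap\X_\K$, which is impossible. Hence $z\in Z_I$. As $z$ was not discarded, $\dim Z_I=d$ and so $\aff(Z_I)=A$.

Finally, if $\theta\neq0$, apply Lemma~\ref{lem:helly}(ii) to $N\cap A\cap H$ and to each of the two supporting halfspaces of $Z\cap H$ with normals $\pm\theta$. Adding the resulting indices, at most $2d$ of them, to $J_0$ gives the last part of \eqref{eq:anchor}.
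\end{proof}

\subsection{Proof of Theorem \ref{th:point} and discussion}

For a $d$-dimensional affine subspace $A$ parallel to $E$, let $\Lambda_A$ be $d!/\pi^d$ times Lebesgue measure on $A\times E$. We drop the subscript when it is clear. For a compact convex set $Q$ and $t\in(0,1]$, let
\[
W_t(Q):=\{(z,\theta)\in Q\times Q^*\mid g_Q(z,\theta)\le t\},\qquad\text{so that}\quad W_1(Q)=Q\times Q^* .
\]
By Lemma~\ref{lem:anchor} with $H=\R^r$, almost every $(z,\theta)\in W_t(Z)$ has a set $J$ with $|J|\le2r$ such that
\begin{equation}\label{eq:W}
\aff(Z_I)=\aff(Z)\quad\text{and}\quad(z,\theta)\in W_t(Z_I)\qquad\text{whenever }J\subseteq I\subseteq\K .
\end{equation}

\begin{lemma}\label{lem:product}
Every compact convex set $Q$ of dimension $d$ satisfies $4^{-d}\le\Lambda(Q\times Q^*)\le1$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Otherwise let $B:=Q-Q$, a centrally symmetric body. The Brunn--Minkowski and Rogers--Shephard inequalities \cite[Ch.~1]{AGM} give $2^d\vol Q\le\vol B\le4^d\vol Q$. Kuperberg's inequality \cite{Kup} and the Blaschke--Santal\'o inequality \cite[Ch.~1]{AGM} give
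\[
\pi^d/d!\le\vol B\,\vol B^\circ\le\kappa_d^2\le(2\pi)^d/d!.
\]
Combining these proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:point}]
Take probes $(z,\theta)$ with $S(z,\theta)=\{z\}$. Let $\rho_I$ be the restriction of $\Lambda_{\aff(Z_I)}$ to $Z_I\times Z_I^*$. By Lemma~\ref{lem:product} and \eqref{eq:W}, this is a $2r$-anchored scheme. The $z$-marginal of $\rho_\K$ is $\Lambda(Z\times Z^*)\mu\ge4^{-d}\mu$. Thus \eqref{eq:probe} with $p=\frac12$ gives \eqref{eq:moment}.

Let $\lambda:=(K-2r)/2$. By Markov's inequality, $\int e^{\lambda v}\mathrm d\mu\le4^{r+d}/\beta$ with probability at least $1-\beta$. On this event take $x\in\Omega$ with $D(x)>0$, and put $z:=Lx$ and $R:=Z\cap(2z-Z)$.

A convex set that misses $z$ misses $y$ or $2z-y$. Hence $v(z)\le v(y)+v(2z-y)$. Since $R$ is symmetric about $z$, the mean of $v$ over $R$ is at least $v(z)/2$. Jensen's inequality gives
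\[
D(x)\,e^{\lambda V(x)/2}\le\int_Re^{\lambda v}\,\mathrm d\mu\le4^{r+d}/\beta ,
\]
which is \eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $z\in Z^\eta$, then $Z\cap(2z-Z)$ contains $z+\eta(Z-Z)$. So $D\ge(2\eta)^d$ on $\Omega^\eta$.

If $z=(1-\tau)Lx+\tau Lc$, then $Z\cap(2z-Z)$ contains $(1-\tau)Lx+\tau(Z\cap(2Lc-Z))$. The Milman--Pajor inequality \cite{MP} states that a $d$-dimensional convex body shares at least a fraction $2^{-d}$ of its volume with its reflection through the centroid. So the depth is at least $(\tau/2)^d$. Insert both bounds in \eqref{eq:point} and use $d\le r$.
\end{proof}

The direction $\theta$ plays no role in the violation probability. Its purpose is to normalize the uniform measure on $Z$. An upper bound on $\vol Z$ may need all the scenarios as witnesses, whereas $1/\vol Z$ is, within a factor $4^d$, a fixed multiple of $\vol Z^*$, and each point of $Z^*$ is witnessed by few scenarios. The loss $4^d$ adds only $O(d)/K$ to the certificate.

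\section{Joint violation and optimal sample sizes}

\subsection{Two estimates for caps}\label{sec:caps}

In this subsection $Z$ is any convex body in $\R^d$, with $d\ge2$, and $t\in(0,1]$.

\begin{lemma}\label{lem:upper}
$\Lambda(W_t(Z))\le C_1^d\,t^{(d+1)/2}$.
\end{lemma}

\begin{proof}
The left side is invariant under invertible affine maps of $Z$. Milman's ellipsoid theorem \cite[Ch.~8]{AGM} states that every centrally symmetric body has a linear image $B$ such that $B$ and $B^\circ$ are each covered by $C_0^d$ unit balls. We may therefore assume that $Z$ and $Z^*$ are so covered. Then
\[
\vol(Z+Z^*)\le(2C_0^2)^d\kappa_d,\qquad\operatorname{diam}Z\le2C_0^d .
\]

For $s>0$ let $W'_s:=\{(z,\theta)\in Z\times Z^*\mid w_Z(\theta)\ge\frac12,\ g_Z(z,\theta)\le s\}$. On this set $\|\theta\|\ge1/(4C_0^d)$. Take two of its elements with $z+\theta=z_0+\theta_0$, and put $e:=z-z_0=\theta_0-\theta$. The two bounds on $g_Z$ give
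\[
\theta_0^\top e\le s,\qquad-\theta_0^\top e+\|e\|^2\le s .
\]
Hence $|\theta_0^\top e|\le s$ and $\|e\|^2\le2s$. For each value of $z+\theta$, the point $z$ is thus confined to a cylinder of volume at most $4C_0^d\kappa_{d-1}(2s)^{(d+1)/2}$.

Integrate over $z+\theta\in Z+Z^*$. Since $\kappa_{d-1}\le d\kappa_d$ and $d!\,\kappa_d^2\le(2\pi)^d$, we obtain $\Lambda(W'_s)\le C_2^ds^{(d+1)/2}$.

The part of $W_t(Z)$ where $2^{-j-1}\le w_Z(\theta)\le2^{-j}$ is the image of $W'_{2^jt}$ under $\theta\mapsto2^{-j}\theta$. Its measure is at most $C_2^dt^{(d+1)/2}2^{-j(d-1)/2}$. Summing over $j\ge0$ completes the proof.
\end{proof}

We write $Z[z,\theta]:=\{y\in Z\mid\theta^\top y\ge\theta^\top z-t\}$. For $z\in Z$ this is again a $d$-dimensional body.

\begin{lemma}\label{lem:lower}
Let $u\in Z^*$, $Q:=\{z\in Z\mid g_Z(z,u)\le t\}$ and $U:=Q\times(\frac12u+\frac t4Q^*)$. Then
\[
U\subseteq W_t(Z),\qquad\Lambda(U)\ge(t/16)^d .
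\]
Moreover, every $(z,\theta)\in U$ satisfies $Q\subseteq Z[z,\theta]$ and $\frac17Q^*\subseteq Z[z,\theta]^*$.
\end{lemma}

\begin{proof}
Let $a$ maximize $u^\top y$ on $Z$. Then $a+t(Z-a)\subseteq Q$, so $\dim Q=d$, and Lemma~\ref{lem:product} gives the bound on $\Lambda(U)$.

Let $z\in Q$ and $\theta=\frac12u+\frac t4\xi$ with $\xi\in Q^*$. The same inclusion gives $tw_Z(\xi)\le1$. Hence $w_Z(\theta)\le\frac34$, and also $w_Q(\theta)\le\frac34t$.

For $y\in Z\setminus Q$ put $s:=g_Z(y,u)/t>1$. Since $a+(y-a)/s\in Q$, we have $|\xi^\top(y-a)|\le s$, and so
\begin{equation}\label{eq:outside}
\theta^\top(y-a)\le-st/4 .
\end{equation}
The maximum of $\theta^\top y$ on $Z$ is therefore attained in $Q$. Together with $w_Q(\theta)\le t$, this gives $g_Z(z,\theta)\le t$ and $Q\subseteq Z[z,\theta]$.

If $y\in Z[z,\theta]\setminus Q$, then $\theta^\top(y-a)\ge-\frac74t$, so $s\le7$ by \eqref{eq:outside}. Thus $Z[z,\theta]\subseteq a+7(Q-a)$, which implies the last inclusion.
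\end{proof}

\subsection{Proof of Theorem \ref{th:set}}\label{sec:set}

\begin{proof}
We allow failure probability $\beta/r$ for the case $\dim Z\le1$ and for each of the cases $\dim Z=2,\dots,r$.

\emph{Dimension at most one.} The probes are points and segments, with $S(\omega)=\omega$. Let $\rho_I$ be the unit mass at $Z_I$ if $\dim Z_I\le1$, and zero otherwise.

Suppose $\dim Z\le1$. Lemma~\ref{lem:anchor}, with $\theta$ along $Z$, gives at most $2r$ indices whose presence in $I$ ensures $Z_I\subseteq Z$. For an endpoint $Lx$ of $Z$, with $x\in\Omega$, the convex set $LG_x$ misses $\Y_\K$. By Helly's theorem it misses $\Y_J$ for some $J$ with $|J|\le r$, and then $x\in\Omega_I$ for all $I\supseteq J$. So at most $4r$ indices ensure $Z_I=Z$, and the scheme is $4r$-anchored.

By \eqref{eq:probe2} and Markov's inequality, outside an event of probability $\beta/r$, the condition $\dim Z\le1$ implies
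\[
V(\Omega)\le\frac4K\Big(4r\ln2+\ln\frac r\beta\Big).
\]

\emph{A fixed dimension $d\ge2$.} Add to the probes $(z,\theta)$ a blank probe, whose set $S$ and anchor are empty. Let $\sigma_I$ give unit mass to the blank probe. If $\dim Z_I=d$, add to $\sigma_I$ the restriction of $\Lambda_{\aff(Z_I)}$ to $W_\eta(Z_I)$, divided by $C_1^d\eta^{(d+1)/2}$. By Lemma~\ref{lem:upper}, the total mass of $\sigma_I$ lies in $[1,2]$. Put
\[
q:=(16C_1)^{-d}\eta^{(d-1)/2},\qquad m:=\lceil2/q\rceil,\qquad\rho_I:=(\sigma_I/2)^{\otimes m}.
\]
To an $m$-tuple of probes we attach the union of their sets and the union of their anchors. By \eqref{eq:W}, this scheme is $2rm$-anchored. Let $\bar\rho$ be $\rho_\K$ normalized to a probability measure. It is a product measure, and $\bar\rho\le2^m\rho_\K$.

Suppose $\dim Z=d$, and let $\delta$ be such that some $z_0\in Z^\eta$ lies outside $\Y_\delta$. By separation there is $u$ parallel to $\aff(Z)$, with $w_Z(u)=1$, such that $u^\top y<u^\top z_0$ on $\Y_\delta\cap\aff(Z)$. Since $g_Z(z_0,u)\ge\eta$, the cap $Q$ of Lemma~\ref{lem:lower}, with $t=\eta$, misses $\Y_\delta$.

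By that lemma, each component of a tuple drawn from $\bar\rho$ violates $\Y_\delta$ with probability at least $q/2$. At least one does so with probability at least $1-e^{-1}>\frac12$. Integrating over $\delta$ gives
\[
\int v(S(\omega))\,\bar\rho(\mathrm d\omega)\ge\tfrac12v(Z^\eta)=\tfrac12V(\Omega^\eta).
\]
By \eqref{eq:probe2}, outside an event of probability $\beta/r$ we have $\int e^{Kv(S)/4}\mathrm d\bar\rho\le2^{(2r+1)m}r/\beta$. Jensen's inequality then yields
\[
V(\Omega^\eta)\le\frac8K\Big((2r+1)m\ln2+\ln\frac r\beta\Big).
\]
Since $d\le2(d-1)$, we have $m\le3\big((16C_1)^4/\eta\big)^{(d-1)/2}$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}

\begin{proof}
The upper bounds in \eqref{eq:Kpt} and \eqref{eq:Kset} follow from Corollary~\ref{cor} and Theorem~\ref{th:set}, after enlarging $C$ to absorb the factor $r=n$. Clearly $K_{\rm set}\ge K_{\rm pt}$.

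\emph{Lower bounds.} Let $F=0$ and let $\X$ be the unit ball, so that $\Omega=\X_\K$. Choose a maximal set of unit vectors $u_1,\dots,u_N$ with mutual distances above $6\sqrt\eta$. A spherical cap of chordal radius $s\le1$ has normalized area at most $s^{n-1}/2$, by comparison with the hemisphere on the same base. Maximality thus gives
\[
N\ge2(36\eta)^{-(n-1)/2}.
\]
The sets $B_j:=\{x\in\X\mid u_j^\top x\ge1-4\eta\}$ lie within distance $\sqrt{8\eta}$ of $u_j$, so they are disjoint. Call $u_j^\top x\le1-4\eta$ the $j$th cut, and let $x_j:=(1-2\eta)u_j$. This point violates the $j$th cut and no other. The ball of radius $2\eta$ around it lies in $B_j$. Hence $x_j\in\Omega^\eta$ whenever the scenarios consist of cuts and none of them contains the $j$th.

For \eqref{eq:Kpt}, suppose that $N(1-\varepsilon)^K>2\beta$, and choose $\varepsilon'>\varepsilon$ with $N(1-\varepsilon')^K\ge2\beta$. Let a scenario contain each cut independently with probability $\varepsilon'$, so that $V(x_j)=\varepsilon'$. Some cut is absent from the whole sample with probability
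\[
1-\big(1-(1-\varepsilon')^K\big)^N\ge1-e^{-2\beta}>\beta .
\]
So this $K$ is insufficient, which proves the lower bound in \eqref{eq:Kpt}.

For \eqref{eq:Kset}, let $\alpha:=\min\{\frac1N,\frac1{8K}\}$. Let a scenario be the $j$th cut alone with probability $\alpha$, for each $j$, and impose nothing otherwise. The expected number of sampled cuts is at most $N/8$. With probability at least $\frac34$, at least $N/2$ cuts are therefore absent, and then
\[
V(\Omega^\eta)\ge\frac{N\alpha}2=\min\Big\{\frac12,\frac N{16K}\Big\}.
\]
Hence $K_{\rm set}\ge N/(16\varepsilon)$.

\emph{The limit.} By \eqref{eq:Kpt}, only the upper limit needs proof. Fix $d\in\{2,\dots,n\}$ and let $t:=2\eta$. We use the probes
\[
\omega=\big((z,\theta),(y_0,\xi_0),\dots,(y_d,\xi_d)\big),\qquad S(\omega)=\operatorname{conv}\{y_0,\dots,y_d\}.
\]
If $\dim Z_I\ne d$, let $\rho_I=0$. Otherwise let $\rho_I$ be $\Lambda_{\aff(Z_I)}^{\otimes(d+2)}/(C_1^dt^{(d+1)/2})$, restricted to the probes with
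\[
(z,\theta)\in W_t(Z_I),\qquad(y_j,\xi_j)\in Z_I[z,\theta]\times Z_I[z,\theta]^*\quad(0\le j\le d).
\]
Its mass is at most one by Lemmas~\ref{lem:product} and~\ref{lem:upper}. Apply \eqref{eq:W} to $(z,\theta)$, and Lemma~\ref{lem:anchor} to each $(y_j,\xi_j)$ with $H=\{y\mid\theta^\top y\ge\theta^\top z-t\}$. This shows that the scheme is $h$-anchored with $h:=2n(n+2)$.

We claim that there is $c_d>0$, depending only on $d$, such that if $\dim Z=d$ then
\begin{equation}\label{eq:cover}
\rho_\K\{\omega\mid z_0\in S(\omega)\}\ge c_d\,\eta^{(d-1)/2}\qquad\text{for every }z_0\in Z^\eta .
\end{equation}
Identify $\aff(Z)$ with $\R^d$, with origin $z_0$. Let $R:=Z\cap(-Z)$, and let $u_0$ be the centroid of the polar body $Z^\circ$. A convex body in $\R^d$ contains its image under the homothety of ratio $-1/d$ about its centroid. So $u_0-(\zeta-u_0)/d\in Z^\circ$ for all $\zeta\in Z^\circ$, that is,
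\begin{equation}\label{eq:centroid}
-\zeta^\top y\le d-(d+1)u_0^\top y\qquad(y\in Z,\ \zeta\in Z^\circ).
\end{equation}
Since $\eta(Z-Z)\subseteq Z$, we have $u:=\eta u_0\in Z^*$. The corresponding cap in Lemma~\ref{lem:lower} is $Q=\{y\in Z\mid g_Z(y,u_0)\le2\}$. The maximum of $u_0^\top y$ on $Z$ lies in $[0,1]$, and $u_0^\top y\ge-1$ on $R$. Hence $R\subseteq Q$, and $u_0^\top y\ge-2$ on $Q$. By \eqref{eq:centroid}, $-Q\subseteq(3d+2)Z$, so that $Q\subseteq(3d+2)R$.

By Lemma~\ref{lem:lower}, all probes in $U\times(R\times\frac17Q^*)^{d+1}$ satisfy the restrictions defining $\rho_\K$. By Lemma~\ref{lem:product},
\[
\Lambda\big(R\times\tfrac17Q^*\big)\ge\big(28(3d+2)\big)^{-d}.
\]
Any $d+1$ vectors in $\R^d$ are linearly dependent, so some change of their signs puts $0$ in their convex hull. As $R=-R$, at least a fraction $2^{-d-1}$ of these probes have $0\in S(\omega)$. Together with $\Lambda(U)\ge(t/16)^d$, this proves \eqref{eq:cover}.

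If $z_0\in S(\omega)$, then $v(S(\omega))\ge v(z_0)$. By \eqref{eq:probe}, \eqref{eq:cover} and Markov's inequality, for $K>h$,
\[
\PP^K\{\dim Z=d,\ V(x)>\varepsilon\text{ for some }x\in\Omega^\eta\}
\le\frac{(1-\varepsilon)^{(1-p)(K-h)}}{c_d\,p^h\,\eta^{(d-1)/2}} .
\]
For $\dim Z\le1$, the first scheme of \S\ref{sec:set} gives the bound $p^{-h}(1-\varepsilon)^{(1-p)(K-h)}$. Summing over the dimensions, we obtain
\[
K_{\rm pt}\le\frac{\frac{n-1}2\ln\frac1\eta}{(1-p)\ln\frac1{1-\varepsilon}}+O(1),
\]
where the last term depends only on $n,p,\varepsilon,\beta$. Letting $\eta\to0$ and then $p\to0$ proves \eqref{eq:limit}.
\end{proof}

\section{Application to robust game theory}

\subsection{Uncertain coupling constraints}

Consider agents with compact convex strategy sets, whose product is $\X$. Each minimizes a $\mathcal C^1$ cost $f_i$ that is convex in its own variable $x_i$, subject to the shared constraints $x\in\X_{\delta^{(k)}}$, $k\in\K$. The variational equilibria are the solutions of VI$(\X_\K,F)$, where $F$ stacks the gradients $\nabla_{x_i}f_i$. If $F$ is pseudomonotone, Theorems~\ref{th:point} and~\ref{th:set} apply to them.

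In the vehicle charging problem of \cite[\S5.2]{FMG}, the uncertain constraints involve only the total load in $24$ periods. Thus $r=24$, whatever the number of vehicles. Take $K=10^4$ and $\beta=10^{-6}$. By Corollary~\ref{cor}, every variational equilibrium, once moved one percent of the way towards $c$, is an equilibrium with violation probability below $0.084$. If all variational equilibria share the same total load, then $d=0$, and \eqref{eq:point} gives $V(\Omega)<0.019$.

For non-variational equilibria or non-monotone games, one can apply Corollary~\ref{cor} to the zero mapping, whose solution set is $\X_\K$. Every feasible profile then satisfies the second bound there after a relative step $\tau$ towards the corresponding point $c$. The resulting profile is feasible, though it need not be an exact equilibrium.

\subsection{Uncertain cost functions}

The conclusion of \cite{FMG} asks for an extension of \cite{FM} to entire solution sets. In that model, agent $i$ pays $f_i(x)+\Phi(x)$, where $\Phi(x):=\max_{k\in\K}\phi(x,\delta^{(k)})$. Suppose that $F$ is monotone and that each $\phi(\cdot,\delta):\X\to[a,b]$ is convex and continuous.

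Consider the VI on $\X\times[a,b]$ with the monotone mapping $(x,\gamma)\mapsto(F(x),1)$ and the uncertain constraint $\phi(x,\delta)\le\gamma$. Its solutions are the pairs $(x,\Phi(x))$ such that
\[
(y-x)^\top F(x)+\Phi(y)-\Phi(x)\ge0\quad\text{for all }y\in\X .
\]
Such $x$ are the variational Nash equilibria of the game, and $V(x,\Phi(x))$ is the probability that a new scenario raises the agents' costs at $x$. Both standing assumptions hold, so Theorems~\ref{th:point} and~\ref{th:set} apply to this set of pairs with $r=n+1$.

\section{Concluding remarks}

Up to a thin layer along its relative boundary, the solution set of a pseudomonotone scenario VI can be certified a priori. A single quantity governs the cost. For a set of dimension $d\ge2$ and a layer of relative thickness $\eta$, joint feasibility needs a number of scenarios proportional to $\eta^{-(d-1)/2}$ in the worst case. Feasibility of each solution needs only a number proportional to its logarithm.

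We have not optimized the constants in Theorem~\ref{th:point}, and those in Theorem~\ref{th:set} are not explicit. Lemma~\ref{lem:anchor} relies on Minty's description of the solutions, so the argument does not cover general quasi-variational inequalities.

\begin{thebibliography}{99}\small
\bibitem{ATC} T. Alamo, R. Tempo, E. F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. \emph{IEEE Trans. Automat. Control} 54, 2009.
\bibitem{AGM} S. Artstein-Avidan, A. Giannopoulos, V. D. Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.
\bibitem{AFM} S. Arya, G. D. da Fonseca, D. M. Mount. Economical convex coverings and applications. \emph{Proc. SODA}, 2023.
\bibitem{BJ} G. O. Berger, R. M. Jungers. PAC learnability of scenario decision-making algorithms: necessary conditions and sufficient conditions. arXiv:2501.08887.
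\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{Proc. COLT}, 2020.
\bibitem{BI} E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{Cal} G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.
\bibitem{CG08} M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{CG23} M. C. Campi, S. Garatti. Compression, generalization and learning. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{dFVR} D. P. de Farias, B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. \emph{Math. Oper. Res.} 29, 2004.
\bibitem{DS} R. De Santis. A generalization of Helly's theorem. \emph{Proc. Amer. Math. Soc.} 8, 1957.
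\bibitem{FMG} F. Fabiani, K. Margellos, P. J. Goulart. Probabilistic feasibility guarantees for solution sets to uncertain variational inequalities. arXiv:2005.09420.
\bibitem{FMG2} F. Fabiani, K. Margellos, P. J. Goulart. On the robustness of equilibria in generalized aggregative games. arXiv:2005.09408.
\bibitem{FP} F. Facchinei, J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{FM} F. Fele, K. Margellos. Probably approximately correct Nash equilibrium learning. \emph{IEEE Trans. Automat. Control} 66, 2021.
\bibitem{Gra} S. Grammatico, X. Zhang, K. Margellos, P. Goulart, J. Lygeros. A scenario approach for non-convex control design. arXiv:1401.2200.
\bibitem{Kup} G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. \emph{Geom. Funct. Anal.} 18, 2008.
\bibitem{Lau} F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891.
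\bibitem{LA} J. Luedtke, S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{Mac} A. M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.} 56, 1952.
\bibitem{Mam} M. Mammarella, V. Mirasierra, M. Lorenzen, T. Alamo, F. Dabbene. Chance constrained sets approximation: a probabilistic scaling approach. arXiv:2101.06052.
\bibitem{McA} D. A. McAllester. Some PAC-Bayesian theorems. \emph{Mach. Learn.} 37, 1999.
\bibitem{MP} V. D. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Adv. Math.} 152, 2000.
\bibitem{NNR} M. Nasz\'odi, F. Nazarov, D. Ryabogin. Fine approximation of convex bodies by polytopes. \emph{Amer. J. Math.} 142, 2020.
\bibitem{PC} D. Paccagnan, M. C. Campi. The scenario approach meets uncertain variational inequalities and game theory. arXiv:1903.06762.
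\bibitem{PFM1} G. Pantazis, F. Fele, K. Margellos. On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty. arXiv:2009.02706.
\bibitem{PFM2} G. Pantazis, F. Fele, K. Margellos. A priori data-driven robustness guarantees on strategic deviations from generalised Nash equilibria. arXiv:2304.05308.
\end{thebibliography}

\end{document}
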